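# Distributed Multi-Agent ADMM with the Optimal Worst-Case Rate for Dynamic Agents of Finite Tracking Gain

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A network of dynamic agents is to be steered to a minimizer of a convex cost under linear coupling constraints, with gradients measured only at the current outputs. Rahman and Qu gave a continuous-time ADMM for this task. Their convergence theorem requires state measurements and a structured Lyapunov inequality, and it gives no rate. This paper assumes instead that the $L_2$ gain from the speed of the reference to the tracking error is at most a known number $T$. For costs with Lipschitz gradient, a distributed ADMM that uses neither states nor models is shown to drive the references to an optimum from every initial state of the agents.

If the agents start with no stored energy and the law is tuned to a sufficiently long horizon $nT$, the time-averaged augmented Lagrangian gap of the outputs is $O(n^{-3/2}\sqrt{\ln n})$. Fixed-gain gradient feedback cannot do better than order $1/n$. A matching lower bound, logarithm included, holds over this class of agents for every deterministic causal law in dimension at least $3n$. Matching bounds are also obtained for small stored energy and for Hölder-smooth and nonsmooth costs.

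## 2 Introduction

Electric vehicle (EV) chargers and other grid resources follow their set-points with a lag. When an optimizer receives gradients from the actual outputs, moving the set-points faster makes its information less accurate. The question addressed here is how fast such a network can be optimized.

Rahman and Qu [1] placed nonlinear agents inside a continuous-time alternating direction method of multipliers (ADMM); see also [2]. Their Theorem 1 asserts asymptotic convergence under a passivity-type inequality. Liu et al. [3] treat nonlinear agents by small-gain arguments under strong convexity. Hauswirth et al. [4] give gain limits for gradient, momentum and saddle-point controllers, and they observe that Nesterov's accelerated flow loses stability in closed loop with a plant. Bianchin et al. [5] restore stability with resets. Without strong convexity, they obtain convergence to a neighborhood of the optimum for linear plants. Bianchi and Dörfler [6] remove the gain limit under a dominance condition that forces a unique optimum. For general convex costs, none of these results gives exact convergence together with a worst-case error of smaller order than $1/t$, or a lower bound over all controllers.

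We determine the optimal worst-case error for agents of finite tracking gain. Let the gradient be $L$-Lipschitz, let $R$ bound the initial distance to a solution, and let $B$ bound the energy initially stored in the agents. At the horizon $nT$, the optimal error has order

$$\frac{LR}{n}\sqrt{\frac{R^2\ln n}{n}+\frac BT}.$$

Theorem 1 attains this order for the time-averaged gap, using a distributed law tuned to the horizon. It requires that $LR$ bound the gradient at the optimum, and that $1/n$ and $B/(TR^2)$ lie below a network-dependent threshold. Theorem 2 shows that in high dimension no deterministic law does better, even a centralized one. The lower bound concerns the whole finite-gain class, and narrower classes may allow faster rates.

Several ingredients are borrowed. The weighted penalty and the treatment of the delayed copies come from [1]. The mixing of a fast and a slow state adapts the intermediate gradient method of Devolder, Glineur and Nesterov [7]. Their paper [8] supplies the treatment of shifted evaluation points and of Hölder gradients. The lower bound uses the resisting oracle of [9], with smoothing as in [10]. Path lengths of order $\sqrt{\log}$ appear for gradient descent in [11].

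The new difficulty is that the evaluation error is generated by the algorithm's own motion. The upper bound must pay for this error with the dissipation of the ADMM, and the lower bound must force every law to generate it.

Section 3 recalls ADMM. Section 4 presents the algorithm and the theorems, Section 5 applies them to EV aggregators, and Section 6 concludes. The proofs are in the Appendix.

## 3 An Overview of ADMM

Consider

$$\min_{y,z}\ f(y)\qquad\text{s.t.}\qquad Ey=z,\quad z\in Z, \tag{1}$$

where $E$ is linear and $Z$ is an affine space with orthogonal projection $\Pi$. Starting from $\lambda^0=0$, ADMM [12] with penalty $\rho>0$ reads

$$y^{k+1}=\arg\min_y\Big\{f(y)+\langle\lambda^k,Ey-z^k\rangle+\frac\rho2\|Ey-z^k\|^2\Big\}, \tag{2a}$$

$$z^{k+1}=\Pi(Ey^{k+1}),\qquad \lambda^{k+1}=\lambda^k+\rho(Ey^{k+1}-z^{k+1}). \tag{2b}$$

The multiplier drops out of the $z$-step because it stays normal to $Z$. Step (2a) needs access to $f$ at arbitrary points, so it must be replaced when gradients come from a physical output.

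## 4 An Accelerated Multi-Agent Networked ADMM

### 4.1 Network Model

Let $\mathcal N=\{1,\dots,N\}$ be the nodes of a bidirectional graph, and let $\mathcal N_i$ consist of $i$ and its neighbors. The problem is

$$\min_y\ f(y)=\sum_{i\in\mathcal N}f_i(y_i)\qquad\text{s.t.}\qquad\sum_{j\in\mathcal N_i}A_{ij}y_j=b_i,\quad i\in\mathcal N, \tag{3}$$

where each $f_i:\mathbb R^{l_i}\to\mathbb R$ is convex. We assume that (3) has a solution $y^*$.

Agent $j$ keeps a copy $z_{ij}$ of $y_i$ for each $i\in\mathcal N_j$. Fix weights $d_{ij}>0$ with $\sum_{j\in\mathcal N_i}d_{ij}=1$. We write $|\cdot|$ for the Euclidean norm and give the copies the norm $\|z\|^2=\sum_{i}\sum_{j\in\mathcal N_i}d_{ij}|z_{ij}|^2$. The map $(Ey)_{ij}=y_i$ is then an isometry, with adjoint $(E^*z)_i=\sum_jd_{ij}z_{ij}$. Problem (3) has the form (1) with

$$Z=\Big\{z:\sum_{j\in\mathcal N_i}A_{ij}z_{ji}=b_i\ \text{ for all } i\Big\}.$$

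Each equation involves the copies held by one agent, so $\Pi$ is computed locally.

Let $Q$ be the orthogonal projection onto the normal space of $Z$, and let $\Lambda=\operatorname{range}(QE)$. Let $1/\chi$ be the smallest positive singular value of $QE$, with $\chi=1$ if $QE=0$. Then $\chi\ge1$, and $\|\lambda\|\le\chi|E^*\lambda|$ for $\lambda\in\Lambda$. By optimality, some $g^*\in\partial f(y^*)$ is orthogonal to $\ker(QE)$. Hence there is a unique $\lambda^*\in\Lambda$ with $g^*+E^*\lambda^*=0$.

### 4.2 Accelerated Dynamic ADMM

In [1] the agents have the form

$$\dot x_i=F_i(x_i)+G_i(x_i)\big(\mathcal U_i(x_i)+\omega_i\big),\qquad y_i=H_i(x_i), \tag{4}$$

where $\omega_i$ is the reference and $\mathcal U_i$ makes the agent input-to-state stable. We allow any causal map $\omega\mapsto y$, including one that couples the agents physically. The design principles are as follows.

**(i) Finite tracking gain.** There are $T>0$ and $B\ge0$ such that

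$$\int_0^t|y-\omega|^2\le B+T^2\int_0^t|\dot\omega|^2\qquad\text{for all }t\ge0, \tag{5}$$

for every absolutely continuous reference with $\omega(0)=\omega^0$ and locally square-integrable derivative. The constant $B$ may depend on the initial state.

**(ii) Asymptotic tracking.** If $\omega$ converges, then $y$ converges to the same limit. This is also assumed in [1]. We use it only for pointwise convergence of $y$.

**(iii) Measured gradients.** As in [1, eq. (12a)], the cost enters only through $g_i(t)=\nabla f_i(y_i(t))$. For nonsmooth costs, $g_i(t)$ is a measurable choice of subgradient.

To compare (i) with [1], put $\epsilon_{il}=\omega_i-C_{il}x_i$ for $l=1,\dots,m$, and $\epsilon_i^2=\sum_l|\epsilon_{il}|^2$. The hypothesis [1, eq. (14)], with its symbol $v_i$ read as $\omega_i$, is that a nonnegative function $V_i'$ satisfies

$$\dot V_i'\le-k_i\epsilon_i^2+\Big(\sum_l\epsilon_{il}+y_i-\omega_i\Big)^{\!\top}\dot\omega_i. \tag{6}$$

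Suppose also that $|y_i-\omega_i|\le\kappa\epsilon_i$, which holds with $\kappa=1$ if $y_i$ is one of the $C_{il}x_i$. Young's inequality gives

$$\dot V_i'\le-\frac{k_i}{2}\epsilon_i^2+\frac{(\sqrt m+\kappa)^2}{2k_i}|\dot\omega_i|^2 .$$

Thus (5) holds with $T=\max_i\kappa(\sqrt m+\kappa)/k_i$ and $B=\sum_i2\kappa^2V_i'(0)/k_i$. We do not claim that (6) alone implies (5). Principle (i) also covers pure delays, sample-and-hold devices, and every exponentially stable finite-dimensional linear agent with identity steady-state gain.

The agents share a clock and the parameters $T$, $L>0$ and $h\in(0,1]$. Define

$$\tau(t)=\min\big\{h^2e^{ht/(2T)},\sqrt h\big\},\qquad\rho(t)=\frac{20Lh}{\tau(t)}. \tag{7}$$

Both gains are constant after the time $t_h=3Th^{-1}\ln(1/h)$.

Agent $i$ keeps a fast state $\zeta_i$ and a slow state $p_i$. As in [1], it uses delayed copies $z_{ij}^-(t)=z_{ij}(t-\delta_{ij})$. The constants $\delta_{ij}\ge0$ are arbitrary, and $\delta=\max\delta_{ij}$. Step (2a) is replaced by minimization over $\xi_i$ of the local augmented Lagrangian

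$$g_i^\top\xi_i+\sum_{j\in\mathcal N_i}d_{ij}\Big[\lambda_{ij}^\top\xi_i+\frac\rho2|\xi_i-z_{ij}^-|^2\Big]+\frac\rho2|\xi_i-\zeta_i|^2+\frac{\rho h}2|\xi_i-p_i|^2. \tag{8}$$

In stacked form, the resulting law is

$$(2+h)\xi=\zeta+hp+E^*z^--\rho^{-1}(g+E^*\lambda), \tag{9a}$$

$$T\dot z=\Pi(E\xi)-z,\qquad T\dot\lambda=\rho\big(E\xi-\Pi(E\xi)\big), \tag{9b}$$

$$T\dot\zeta=\xi-\zeta,\qquad T\dot p=h(\xi-p), \tag{9c}$$

$$\omega=(1-\tau)p+\tau\zeta. \tag{9d}$$

It starts from $p(0)=\zeta(0)=\omega^0$, $\lambda(0)=0$, and $z(t)=\Pi(E\omega^0)$ for $t\le0$. Only neighbors communicate, and the rate constants $1/T$ and $h/T$ do not grow with time.

Outputs need not be feasible during the transient, so we measure their error by the augmented Lagrangian gap

$$\Gamma(y)=f(y)-f(y^*)-\langle g^*,y-y^*\rangle+\frac L2\operatorname{dist}(Ey,Z)^2. \tag{10}$$

This function is convex and nonnegative, and it equals $f(y)-f(y^*)$ at feasible points. Since (5) permits brief large output errors, we use the mean

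$$\overline\Gamma_n=\frac2{nT}\int_{nT/2}^{nT}\Gamma(y(t))\,dt .$$

By convexity, $\overline\Gamma_n$ also bounds the gap of the mean output over this interval.

The upper bounds below hold along every closed-loop trajectory. For input-to-state stable agents (4) with locally Lipschitz data, the proof of Theorem 1 also excludes finite escape time.

**Theorem 1:** *Suppose that principle (i) holds and that $\nabla f$ is $L$-Lipschitz. Apply the law (7), (9).*

*(a) For every $h\in(0,1]$, the reference $\omega(t)$ converges to a solution of (3), $\lambda(t)\to\lambda^*$, and $y-\omega\in L_2$. Under principle (ii), $y(t)$ converges to the same solution.*

*(b) Let $R>0$ satisfy $|\omega^0-y^*|\le R$ and $|g^*|\le LR$. If $16\chi^4h\le1$, then*

$$\int_{t_h}^\infty\Gamma(y(t))\,dt\le LT\sqrt h\,\Big[\Big(130+\frac{40\delta}T\Big)R^2+\frac{10B}{hT}\Big]. \tag{11}$$

*(c) With $R$ as in (b) and $n\ge2$, let*

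$$h_n=\frac{6\ln n}{n}+\frac{B}{TR^2}. \tag{12}$$

*If $16\chi^4h_n\le1$, then the choice $h=h_n$ gives*

$$\overline\Gamma_n\le\Big(280+\frac{80\delta}T\Big)\frac{LR}{n}\sqrt{\frac{6R^2\ln n}{n}+\frac BT}. \tag{13}$$

The network quantity $\chi$ enters only through the threshold on $h$. The same law also handles less regular costs. For $\nu\in[0,1]$ and $M>0$, consider the condition

$$|g-g'|\le M|y-y'|^\nu\qquad\text{for all }y,y'\text{ and all }g\in\partial f(y),\ g'\in\partial f(y'), \tag{14}$$

where the right side is $M$ when $\nu=0$. Put

$$\eta_n=R\sqrt{h_n/n},\qquad\varepsilon_n=MR\,\eta_n^\nu/\sqrt n. \tag{15}$$

**Corollary 1:** *Suppose that principle (i) and (14) hold, that $|\omega^0-y^*|\le R$, and that $|g^*|\le MR^\nu$. Let $n\ge2$ and $16\chi^4h_n\le1$. With $h=h_n$ and $L=2M\eta_n^{\nu-1}$ in (7), (9) and (10),*

$$\overline\Gamma_n\le(580+160\delta/T)\,\varepsilon_n .$$

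The statement in [1] allows locally Lipschitz gradients, while its proof uses a Lipschitz constant and a small step size. The corresponding result here is semiglobal.

**Corollary 2:** *Let $\nabla f$ be locally Lipschitz. Let the agents (4) be input-to-state stable, have locally Lipschitz data, and satisfy (i) and (ii). Fix the initial states and $h$ with $16\chi^4h\le1$. Then the conclusions of Theorem 1(a) hold for all sufficiently large values of the parameter $L$.*

### 4.3 Optimality of the Rate

Consider one unconstrained agent, so that $\chi=1$, $g^*=0$ and $\Gamma=f-\min f$.

The usual loop $\dot\omega=-\alpha\nabla f(y)$ cannot match (13) when $B=0$. For a pure delay $T$ and $f=Ly^2/2$, it is asymptotically stable only if $\alpha LT<\pi/2$. For any such $\alpha$, the agent $y=\omega$ with $\omega^0=R$ and $f=Ly^2/(2n)$ has error at least $e^{-\pi}LR^2/(2n)$ throughout $[0,nT]$.

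A *causal law* is any deterministic rule that determines $\omega$ on $[0,t]$ from the history of $(y,f(y),\nabla f(y))$ on $[0,t)$. Its reference must be absolutely continuous, with $\omega(0)=0$ and $\dot\omega$ locally square-integrable. It may know all the problem constants and use unlimited memory and computation. It may also report an estimate $\hat y$ at time $nT$.

**Theorem 2:** *Let $\nu\in[0,1]$, $M,R,T>0$ and $0\le B\le TR^2$. Let $n\ge32$ be an integer, and let the output dimension be at least $3n$. For every causal law there are an agent satisfying (i) and (ii), and a differentiable convex cost satisfying (14) with a minimizer of norm $R$, such that*

$$f(y(t))-\min f\ge\frac{\varepsilon_n}{256}\quad\text{for all }t\in[0,nT),\qquad f(\hat y)-\min f\ge\frac{\varepsilon_n}{256}.$$

Thus, for bounded $\delta/T$, both (13) and Corollary 1 are optimal up to constant factors. For $B=0$ the optimal order is

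$$MR^{1+\nu}\,(\ln n)^{\nu/2}\,n^{-\nu-1/2}.$$

The agent constructed in the proof is a perturbed sample-and-hold device. It is not claimed to have the form (4).

## 5 Application to EV Aggregators

Consider the radial feeder of [1], with its linearized branch flow equations. Each equation couples a bus to its parent and children, so these equations have the form of the constraints in (3). Let $y_i$ collect the EV power injections at bus $i$ and the local variables of the flow model. The model variables are computed, and for them $y=\omega$. Take convex quadratic costs for generation and voltage deviation.

Suppose that each aggregator divides its command among its vehicles in fixed nonnegative shares. Suppose also that each charger responds with a delay $\theta_1$ and a first-order lag $\theta_2$. At every frequency $\Omega$,

$$\left|\frac{e^{-\mathrm i\Omega\theta_1}}{1+\mathrm i\Omega\theta_2}-1\right|\le(\theta_1+\theta_2)|\Omega|.$$

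Let $T$ be an upper bound on $\theta_1+\theta_2$ over the fleet, and let the fleet start in steady state. Convexity, Parseval's identity and causality then give (5) with $B=0$. The individual time constants need not be known.

For $\delta=O(T)$ and all sufficiently small $\epsilon$, Theorem 1(c) gives a mean gap of at most $\epsilon$ within time

$$O\Big(T\,(LR^2/\epsilon)^{2/3}\,\ln^{1/3}(LR^2/\epsilon)\Big).$$

The same controller then converges to an exact optimum with constant gains. Power limits may be represented by smooth convex penalties. Hard limits and terminal state-of-charge constraints are outside the scope of the theorems.

## 6 Conclusion

For smooth convex costs, a bound on the agents' tracking gain suffices for global convergence of the references of a distributed continuous-time ADMM. With no initially stored energy and a gain tuned to a long horizon $nT$, the mean gap of the outputs is $O(n^{-3/2}\sqrt{\ln n})$. In high dimension, no deterministic causal law has a better worst-case order over this class. Randomized laws and the optimal rate in fixed dimension are not settled here.

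## A Appendix

### A.1 Dissipation Inequalities

Rescale time by $T$, and rescale $f$ and $\lambda$ by $L$. We may then take $T=L=1$, with $B$ and $\delta$ replaced by $B/T$ and $\delta/T$. To cover Corollary 1, we assume only that for some $\sigma\ge0$,

$$f(x)\le f(y)+\langle g,x-y\rangle+\tfrac12|x-y|^2+\sigma\qquad\text{for all }x,y\text{ and }g\in\partial f(y). \tag{16}$$

In Theorem 1, $\sigma=0$. Differential relations below hold almost everywhere.

Put $c=1/20$ and $a=1/\rho=c\tau/h$. By (7),

$$\tau^2\le h\le1,\qquad0\le\dot\tau\le h\tau/2,\qquad0\le\dot a\le ha/2,\qquad a\le a/\tau=c/h. \tag{17}$$

A tilde denotes deviation from the optimal value. This value is $y^*$ for the primal vectors, and $Ey^*$, $\lambda^*$, $g^*$ for $z$, $\lambda$, $g$ respectively. Define

$$s=E\xi-z,\qquad s^-=E\xi-z^-,\qquad w=(1-\tau)p+\tau\xi=\omega+\tau\dot\zeta,$$

$$\Delta(x)=f(x)-f(y^*)-\langle g^*,x-y^*\rangle\ge0,$$

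$$\mathcal D=|\dot\zeta|^2+\frac{|\dot p|^2}h+\frac12\|s\|^2+\frac12\|s^-\|^2,\qquad V(t)=B+\int_0^t\big(|\dot\omega|^2-|y-\omega|^2\big).$$

By (5), $V\ge0$. Equation (9b) keeps $z$ in $Z$. Therefore

$$\dot z=(I-Q)s,\qquad a\dot\lambda=Qs=QE\tilde\xi,\qquad Q\tilde z=0,\qquad\tilde\lambda\in\Lambda. \tag{18}$$

Equation (9a) becomes

$$\dot\zeta+\dot p+E^*s^-+aE^*\tilde\lambda+a\tilde g=0. \tag{19}$$

**Lemma 1:** *Along every trajectory,*

$$|w-y|^2\le-2\dot V+6h\mathcal D, \tag{20}$$

$$a\|\tilde\lambda\|\le\chi\big(a|\tilde g|+2\sqrt{\mathcal D}\big). \tag{21}$$

*Proof.* Since $\zeta-p=\dot p/h-\dot\zeta$, differentiating (9d) gives

$$\dot\omega=(1-\tau+\dot\tau/h)\,\dot p+(\tau-\dot\tau)\,\dot\zeta .$$

The two coefficients lie in $[0,1]$ and $[0,\tau]$. The Cauchy–Schwarz inequality gives

$$|\dot\omega|^2\le(h+\tau^2)\mathcal D\le2h\mathcal D. \tag{22}$$

Also $|w-y|^2\le2|y-\omega|^2+2h\mathcal D$ and $|y-\omega|^2=|\dot\omega|^2-\dot V$. This proves (20).

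For (21), use $\|\tilde\lambda\|\le\chi|E^*\tilde\lambda|$, equation (19), and $(|\dot\zeta|+|\dot p|+\|s^-\|)^2\le(3+h)\mathcal D$. ∎

Consider the functionals

$$S=\frac12\Big(|\tilde\zeta|^2+|\tilde p|^2+\|\tilde z\|^2+a^2\|\tilde\lambda\|^2+\sum_{i}\sum_{j\in\mathcal N_i}d_{ij}\int_{t-\delta_{ij}}^t|\tilde z_{ij}|^2\Big),$$

$$W_1=S+\frac ah\Big(1-\frac\tau2\Big)\Delta(p).$$

**Lemma 2:** *Along every trajectory,*

$$\dot W_1+\mathcal D+\frac a2|\tilde g|^2+\frac a2\Delta(w)\le a\dot a\|\tilde\lambda\|^2+\frac c{2h}|w-y|^2+\frac{2c\sigma}h. \tag{23}$$

*Proof.* From (9c) and (18),

$$\langle\tilde\xi,\dot\zeta\rangle=\langle\tilde\zeta,\dot\zeta\rangle+|\dot\zeta|^2,\qquad\langle\tilde\xi,\dot p\rangle=\langle\tilde p,\dot p\rangle+\frac{|\dot p|^2}h,\qquad a\langle E\tilde\xi,\tilde\lambda\rangle=a^2\langle\dot\lambda,\tilde\lambda\rangle.$$

Since $E\tilde\xi=\tilde z+s=\tilde z^-+s^-$, we also have

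$$\langle E\tilde\xi,s^-\rangle=\langle\tilde z,\dot z\rangle+\tfrac12\big(\|\tilde z\|^2-\|\tilde z^-\|^2+\|s\|^2+\|s^-\|^2\big).$$

Taking the inner product of (19) with $\tilde\xi$ therefore gives

$$\dot S+\mathcal D=-a\langle\tilde g,\tilde\xi\rangle+a\dot a\|\tilde\lambda\|^2. \tag{24}$$

Next, $\dot p=(h/\tau)(w-p)$, so convexity gives $\frac d{dt}\Delta(p)\le(h/\tau)(\Delta(w)-\Delta(p))$. By (17), the derivative of $(a/h)(1-\tau/2)$ is at most $a/2$. Hence

$$\begin{aligned}\frac d{dt}(W_1-S)&\le\frac a2\Delta(p)+\Big(\frac a\tau-\frac a2\Big)\big(\Delta(w)-\Delta(p)\big)\\&=\frac a\tau\big[\Delta(w)-(1-\tau)\Delta(p)\big]-\frac a2\Delta(w).\end{aligned} \tag{25}$$

The measurement at $y$ defines an affine minorant $\ell(x)=\Delta(y)+\langle\tilde g,x-y\rangle$ of $\Delta$. By (16), the bracket in (25) is at most

$$\ell(w)-(1-\tau)\ell(p)+\tfrac12|w-y|^2+\sigma=\tau\ell(\xi)+\tfrac12|w-y|^2+\sigma .$$

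Applying (16) at $y^*$ gives

$$\ell(y^*)+|\tilde g|^2=\ell(y^*+\tilde g)\le\Delta(y^*+\tilde g)\le\tfrac12|\tilde g|^2+\sigma .$$

Thus $\ell(\xi)\le\langle\tilde g,\tilde\xi\rangle-\frac12|\tilde g|^2+\sigma$. Substitute these bounds into (25), add (24), and use $a\le a/\tau=c/h$. ∎

To control the constraint violation, set

$$r=QE\tilde p-c\tau\tilde\lambda,\qquad W_2=W_1+\frac a{2h}\|r\|^2 .$$

**Lemma 3:** *If $16\chi^4h\le1$, then*

$$\frac d{dt}\Big(W_2+\frac V{8h}\Big)+\frac a4\Gamma(y)\le\frac\sigma{8h}. \tag{26}$$

*Proof.* By (18) and $c\tau=ha$, we have $c\tau\dot\lambda=hQE\tilde\xi$. Hence $\dot r=-hr-c(h\tau+\dot\tau)\tilde\lambda$. Using (17),

$$\frac d{dt}\Big(\frac a{2h}\|r\|^2\Big)\le-\frac{3a}4\|r\|^2+\frac32ac\tau\|r\|\|\tilde\lambda\|\le-\frac a2\|r\|^2+\frac94ac^2\tau^2\|\tilde\lambda\|^2. \tag{27}$$

Apply (16) at $w$ to the two points $y$ and $2w-y$, and add the results. Since $\Delta\ge0$, this gives

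$$\Delta(y)\le2\Delta(w)+|w-y|^2+2\sigma .$$

Moreover, $\operatorname{dist}(Ey,Z)=\|QE\tilde y\|$ and

$$QE\tilde y=(1-\tau)(r+c\tau\tilde\lambda)+\tau Qs+QE(y-w).$$

The squared norm of this sum of four terms is at most four times the sum of their squared norms. With $a\tau^2\le c$ and $a\le c/h$, we obtain

$$\frac a4\Gamma(y)\le\frac a2\Delta(w)+\frac a2\|r\|^2+\frac12ac^2\tau^2\|\tilde\lambda\|^2+c\mathcal D+\frac{3c}{4h}|w-y|^2+\frac{c\sigma}{2h}. \tag{28}$$

Add (23), (27) and (28). The coefficient of $\|\tilde\lambda\|^2$ is

$$a\dot a+\tfrac{11}4ac^2\tau^2\le\big(\tfrac12+\tfrac{11}4c\big)ha^2\le ha^2 .$$

By (20), the terms in $|w-y|^2$ satisfy $\frac{5c}{4h}|w-y|^2\le-\frac{\dot V}{8h}+\frac38\mathcal D$. Since $\frac38+c\le\frac12$,

$$\frac d{dt}\Big(W_2+\frac V{8h}\Big)+\frac a4\Gamma(y)+\frac12\mathcal D+\frac a2|\tilde g|^2\le ha^2\|\tilde\lambda\|^2+\frac\sigma{8h}.$$

Finally, (21) and $\tau\le\sqrt h\le1/(4\chi^2)$ give

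$$ha^2\|\tilde\lambda\|^2\le2\chi^2c\tau\,a|\tilde g|^2+8\chi^2h\mathcal D\le\frac a2|\tilde g|^2+\frac12\mathcal D .$$

This proves (26). ∎

### A.2 Proof of Theorem 1 and Its Corollaries

**Part (a).** Here $\sigma=0$. Enlarge the coefficient $c/(2h)$ in (23) to $5c/(4h)$ and apply (20). This gives

$$\frac d{dt}\Big(W_1+\frac V{8h}\Big)+\frac12\mathcal D+\frac a2|\tilde g|^2\le a\dot a\|\tilde\lambda\|^2. \tag{29}$$

The right side is at most $hW_1$, and it vanishes after $t_h$. By Gronwall's inequality, $W_1+V/(8h)$ is bounded, and it is nonincreasing after $t_h$. The controller states and $\omega$ are therefore bounded, which excludes finite escape for input-to-state stable agents. Moreover, $\mathcal D$ and $|\tilde g|^2$ are integrable.

By (22) and (5), $\dot\omega$ and $y-\omega$ belong to $L_2$. In particular, $V$ converges. By (21), $\tilde\lambda\in L_2$. The signals

$$\zeta-p=\dot p/h-\dot\zeta,\qquad z-Ep=E\dot p/h-s,\qquad y-p=(y-\omega)+\tau(\zeta-p)$$

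also belong to $L_2$. So does $\nabla f(p)-g^*$, whose norm is at most $|\tilde g|+|y-p|$.

Choose $t_k\to\infty$ along which $\tilde\lambda$, $\zeta-p$, $z-Ep$ and $\nabla f(p)-g^*$ tend to zero and $p(t_k)$ tends to some $\bar y$. Then $E\bar y\in Z$ and $\nabla f(\bar y)=g^*=-E^*\lambda^*$. Hence $\bar y$ solves (3).

Now define $W_1$ with $\bar y$ in place of $y^*$, keeping $g^*$ and $\lambda^*$. Inequality (29) still holds, and $V$ converges, so $W_1$ converges. Because $\dot z\in L_2$, the variation of $z$ on $[t_k-\delta,t_k]$ tends to zero. Thus $W_1(t_k)\to0$, and consequently $W_1(t)\to0$. It follows that $p,\zeta,\omega\to\bar y$ and $\lambda\to\lambda^*$. Principle (ii) gives $y\to\bar y$.

**Part (b).** For later use, we allow $0\le\sigma\le R^2/4$. At $t=0$ we have $\tau=h^2$ and $a=ch$. We also have $\|\tilde z\|\le R$ on $[-\delta,0]$, and $h\|\lambda^*\|\le h\chi R\le R$. Therefore

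$$W_2(0)\le\frac{3+\delta+c^2}2R^2+c\Big(\frac{R^2}2+\sigma\Big)+c(1+c^2)R^2\le\Big(\frac85+\frac\delta2\Big)R^2. \tag{30}$$

For $t\ge t_h$ we have $4/a=80\sqrt h$. Integrating (26) from $0$ to $t$ yields

$$\int_{t_h}^t\Gamma(y)\le\sqrt h\,\Big[(130+40\delta)R^2+\frac{10(B+\sigma t)}h\Big]. \tag{31}$$

Setting $\sigma=0$ and restoring the units proves (11).

**Part (c).** Since $h_n\ge6\ln n/n\ge1/n$, we have $t_h\le nT/2$. Also $B/(h_nT)\le R^2$. Multiplying (11) by $2/(nT)$ gives (13). ∎

**Proof of Corollary 1.** By convexity and (14), for $g\in\partial f(y)$,

$$f(x)-f(y)-\langle g,x-y\rangle\le M|x-y|^{1+\nu}\le M\eta_n^{\nu-1}|x-y|^2+M\eta_n^{1+\nu}.$$

After normalization, (16) therefore holds with $\sigma=\eta_n^2/2=R^2h_n/(2n)\le R^2/4$. Since $\eta_n\le R$, we also have $|g^*|\le LR$.

In (31) with $t=n$, the additional term is $10\sigma n/h_n=5R^2$. Hence

$$\overline\Gamma_n\le(290+80\delta/T)\,LR^2\sqrt{h_n}/n .$$

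The result follows from $LR^2\sqrt{h_n}/n=2\varepsilon_n$. ∎

**Proof of Corollary 2.** Restrict to $L\ge1$, and fix $R>\max\{|\omega^0-y^*|,|g^*|\}$. Consider any convex cost with $L$-Lipschitz gradient whose gradient at $y^*$ is $g^*$. Separability was not used in the estimates, so (26) and (30) give $|\omega-y^*|\le R_1$, with $R_1$ independent of $L$ and of the cost.

By input-to-state stability, references with $|\omega-y^*|\le R_1+1$ produce outputs in a fixed open ball $\mathcal B$ centered at $y^*$. Take its radius larger than $R_1+1$.

Let $\vartheta$ be a smooth, compactly supported function equal to one on the concentric ball of twice that radius. Outside this larger ball, the Hessian of $\operatorname{dist}(\cdot,\mathcal B)^2$ is at least the identity. So for large $C$, the function

$$\hat f=\vartheta f+C\operatorname{dist}(\cdot,\mathcal B)^2$$

is convex, has a globally Lipschitz gradient, and equals $f$ on $\mathcal B$.

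Let $L$ exceed that Lipschitz constant. As long as $|\omega-y^*|\le R_1+1$, the trajectory is also a trajectory for $\hat f$, and hence $|\omega-y^*|\le R_1$. By continuity this holds for all time. Theorem 1(a) applies to $\hat f$. Its limit lies in $\mathcal B$, so it also solves (3). ∎

### A.3 Proof of Theorem 2

The construction has two phases. In the first, the law can make progress only by moving its reference a distance of order $R\sqrt{\ln n}$. In the second, the agent uses the resulting allowance in (5) to displace its output.

Take $T=1$ and set

$$K=\lfloor\log_{32}n\rfloor,\qquad\alpha=\frac R{\sqrt{2K}},\qquad\beta=\frac R{\sqrt{2(n+1)}},\qquad\gamma=\frac{\eta_n}{64}.$$

We have $K\ge1$, $K16^K\le32^K\le n$ and $h_n\le2$. It follows that

$$\ln n\le7K,\qquad\gamma\le\frac R{2\sqrt n}\le\beta\le4^{-K}\alpha. \tag{32}$$

**The cost.** For orthonormal vectors $u_1,\dots,u_K,v_0,\dots,v_n$, to be chosen below, define the affine pieces

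$$\psi_k(x)=4^{1-k}\gamma\big(\alpha+\langle u_k,x\rangle\big),\qquad\phi_m(x)=\gamma\big(\beta+\langle v_m,x\rangle\big).$$

Let $\Psi$ be the maximum of these pieces and the zero function. Put

$$f(y)=M(2\gamma)^{\nu-1}\min_x\Big\{\Psi(x)+\frac12|x-y|^2\Big\}. \tag{33}$$

The minimum in (33) is the Moreau envelope of $\Psi$. It is convex, and its gradient is $y-x$, where $x$ is the minimizer. This gradient is $1$-Lipschitz and has norm at most $\gamma$. Since $\min\{d,2\gamma\}\le(2\gamma)^{1-\nu}d^\nu$ for $d\ge0$, the function $f$ satisfies (14). Its minimum is zero, attained at the point $-\alpha\sum_ku_k-\beta\sum_mv_m$, which has norm $R$.

**Choice of the vectors.** We run the law through steps $m=0,\dots,n-1$. At step $m$, the earlier answers have determined $\omega$ on $[0,m]$. Call a unit vector *fresh* if it is orthogonal to $\omega(0),\dots,\omega(m)$ and to all vectors already chosen. Start in phase 1 with an arbitrary unit vector $u_1$.

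In phase 1, let $u_k$ be the latest vector chosen.

- If $\langle u_k,\omega(m)\rangle\ge-\alpha/2$, set $y^m=\omega(m)$.
- If this inequality fails and $k<K$, choose a fresh $u_{k+1}$ and set $y^m=\omega(m)$.
- If it fails and $k=K$, set $m_0=m$ and enter phase 2 at this step.

At every step of phase 2, choose a fresh $v_m$ and set $y^m=\omega(m)+\gamma v_m$.

Let $\Psi_m$ be the maximum of zero and the pieces whose vectors have been chosen by the end of step $m$. On $[m,m+1)$, give the law the output $y^m$, together with the value and gradient at $y^m$ of (33) with $\Psi_m$ in place of $\Psi$.

After the law reports $\hat y$, choose the remaining vectors successively, each fresh and orthogonal to $\hat y$. These include $v_n$. All choices are possible because $2n+K+2\le3n$.

**Consistency of the answers.** Let $x$ minimize $\Psi_m+\frac12|\cdot-y^m|^2$. Then $y^m-x$ is a convex combination of zero and the gradients of the pieces in $\Psi_m$. In particular, $|y^m-x|\le\gamma$, and $x$ is orthogonal to every vector chosen later. Each piece missing from $\Psi_m$ therefore has the same value at $x$ as at $0$.

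If step $m$ ends in phase 1 with latest vector $u_k$, then (32) gives

$$\psi_k(x)\ge4^{1-k}\gamma(\alpha/2-\gamma)\ge4^{-k}\gamma\alpha .$$

This is at least $\psi_j(0)$ for every $j>k$, and at least $\gamma\beta=\phi_j(0)$ for every $j$.

In phase 2 we have $\langle v_m,y^m\rangle=\gamma$, so $\phi_m(x)\ge\gamma\beta$. Every missing piece then has the value $\gamma\beta$.

In both cases $\Psi(x)=\Psi_m(x)$. Since $\Psi\ge\Psi_m$, the point $x$ also minimizes $\Psi+\frac12|\cdot-y^m|^2$. The answers given were therefore exactly $f(y^m)$ and $\nabla f(y^m)$.

**The agent.** Suppose that phase 2 is reached. For each $k$, the quantity $\langle u_k,\omega\rangle$ falls from $0$ to below $-\alpha/2$. These $K$ changes occur on nonoverlapping time intervals. Hence $\int_0^{m_0}|\dot\omega|\ge K\alpha/2$, and the Cauchy–Schwarz inequality gives

$$\int_0^{m_0}|\dot\omega|^2\ge\frac{KR^2}{8n}. \tag{34}$$

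Now regard $m_0$ and the vectors as fixed. For an arbitrary reference, define the output on $[m,m+1)$ by

$$y(t)=\begin{cases}\omega(m)+\gamma v_m,&\text{if }m_0\le m<n\text{ and this reference satisfies (34)},\\ \omega(m),&\text{otherwise.}\end{cases}$$

If phase 2 was never reached, always use the second line. This agent is causal, satisfies principle (ii), and reproduces the run constructed above.

It remains to check (5). For $t\in[m,m+1]$ we have $|\omega(t)-\omega(m)|^2\le(t-m)\int_m^t|\dot\omega|^2$, and hence

$$\int_m^t|\omega-\omega(m)|^2\le\frac12\int_m^t|\dot\omega|^2 .$$

This proves (5) as long as no displacement has occurred. Once one has occurred, $t\ge m_0$ and (34) holds. The inequality $|x+x'|^2\le\frac32|x|^2+3|x'|^2$ then gives

$$\int_0^t|y-\omega|^2\le\frac34\int_0^t|\dot\omega|^2+3n\gamma^2 .$$

By (32) and (34),

$$3n\gamma^2=\frac3{4096}\Big(B+\frac{6R^2\ln n}n\Big)\le B+\frac{KR^2}{32n}\le B+\frac14\int_0^t|\dot\omega|^2 .$$

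Thus (5) holds for every reference and every $t$.

**The error.** Each of the points $y^0,\dots,y^{n-1},\hat y$ is orthogonal to $v_n$. At any such point, the Moreau envelope of $\Psi$ is at least that of $\phi_n$, which equals $\gamma\beta-\gamma^2/2\ge\gamma\beta/2$. At each of these points, therefore,

$$f-\min f\ge\frac{M(2\gamma)^\nu\beta}4\ge\frac{MR}{8\sqrt n}\Big(\frac{\eta_n}{32}\Big)^\nu\ge\frac{\varepsilon_n}{256}. \qquad\blacksquare$$
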